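# Generalized Bi-quasi-variational Inequalities for Non-bilinear Pairings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Tan solved variational inequalities involving a bilinear pairing, a monotone map $M$, and an upper semi-continuous map $T$ whose values are compact but need not be convex. We determine how far bilinearity can be relaxed, among smooth pairings of compact subsets of $\mathbb R^n$, $n\ge2$, that satisfy the usual non-degeneracy, twist, and convexity conditions of optimal transport. If $M$ is defined everywhere, solutions always exist exactly when the Ma–Trudinger–Wang curvature vanishes on null pairs. If $M$ may be partially defined, as in the Debrunner–Flor theorem, and $n\ge3$, they always exist exactly when the pairing is $x\cdot y$ or $-\kappa^{-1}\log(1-\kappa\,x\cdot y)$ with $\kappa>0$, up to separate changes of variables and added functions of one variable. For $n=2$ further pairings qualify, and we characterize them by their curvature.

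## 1. Introduction

We write $2^Y$ for the collection of non-empty subsets of a set $Y$. A *pairing* of sets $X$ and $Y$ is a function $b:X\times Y\to\mathbb R$. For $z=(x,y)$ and $z'=(x',y')$ put
$$\delta(z,z'):=b(x,y)+b(x',y')-b(x,y')-b(x',y).$$
A set $G\subset X\times Y$ is *monotone* if $\delta\ge0$ on $G\times G$, and a multi-valued map is monotone if its graph is. Given $S:X\to2^X$ and $M,T:X\to2^Y$, we seek a point $\hat x\in S(\hat x)$ such that
$$\sup_{w\in T(\hat x)}\delta\big((\hat x,w),(x,f)\big)\ge0\qquad\text{for all }x\in S(\hat x)\text{ and all }f\in M(x).\tag{1}$$
We also consider *partially defined* maps $M$, whose values may be empty.

For a bilinear pairing, the inequality in (1) reads $\inf_{w\in T(\hat x)}\langle f-w,\hat x-x\rangle\le0$. Two cases are classical, both with $X$ compact convex and $M$ monotone.

(i) If $S\equiv X$, $T$ is single-valued and continuous, and $M$ is partially defined, solvability is the theorem of Debrunner and Flor [4]. Browder [1] allowed $T$ to have compact convex values.

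(ii) If $M$ is defined everywhere, (1) is the Minty form of the generalized bi-quasi-variational inequality of Shih and Tan [17]. Their existence theorems require no convexity of the values of $T$.

Later work, such as [2, 3], weakens monotonicity and compactness but keeps the pairing bilinear. Yet neither monotonicity nor (1) refers to a linear structure. We therefore ask for which pairings the theorem of Shih and Tan is true, and for which pairings it can be combined with that of Debrunner and Flor.

Monotone sets for general pairings are familiar in optimal transport; see McCann, Pass, and Warren [15]. The curvature of a pairing was introduced by Ma, Trudinger, and Wang [14] and interpreted geometrically by Kim and McCann [9]. Loeper [12] showed that its non-negativity on null pairs is equivalent to a maximum principle. Figalli, Kim, and McCann [6] showed that its non-negativity on all pairs is equivalent to convexity of the class of $b$-convex functions; see [11] for non-smooth pairings. Pairings whose curvature vanishes on null pairs were constructed by Nguyen [16], and logarithmic pairings are known to have constant curvature [18].

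We answer both questions for the regular pairings defined in Section 2. Neither of the known sign conditions is the answer. Non-convex values of $T$ force the curvature to vanish on null pairs. If $M$ may also be partially defined, only the bilinear pairing and a logarithmic one remain in dimension at least three, while dimension two is exceptional. The main theorems are finite-dimensional; Section 7 contains an infinite-dimensional theorem for the logarithmic pairing.

## 2. Two Main Theorems

Let $n\ge2$, let $X,Y\subset\mathbb R^n$ be non-empty and compact, and let $b$ be $C^\infty$ near $X\times Y$. We call $b$ *regular* if, for every $(x,y)\in X\times Y$,

* the matrix $D^2_{xy}b(x,y)$ is invertible, and
* the maps $D_yb(\cdot,y)$ on $X$ and $D_xb(x,\cdot)$ on $Y$ are injective, and their images are convex with non-empty interior.

These are the standard conditions (B0)–(B2) of [7] for a smooth cost $-b$. They make $X$ and $Y$ homeomorphic to closed balls, with dense interiors. A set $K\subset X$ is *$y$-convex* if $D_yb(K,y)$ is convex, and *$b$-convex* if it is $y$-convex for every $y\in Y$. We define $x$-convex subsets of $Y$ symmetrically.

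The symbols $\partial_\xi$ and $\partial_\eta$ denote directional derivatives in the first and second variables, respectively. At a point $z$, put $B(\xi,\eta):=\partial_\xi\partial_\eta b$, and define vectors $\Gamma(\xi)$ and $\Gamma^*(\eta)$ by
$$B(\Gamma(\xi),\eta)=\partial_\xi^2\partial_\eta b,\qquad B(\xi,\Gamma^*(\eta))=\partial_\xi\partial_\eta^2b .$$
The *curvature* of $b$ is
$$R(\xi,\eta):=\partial_\xi^2\partial_\eta^2b-B(\Gamma(\xi),\Gamma^*(\eta)).$$
The forms $B$ and $R$ are tensors under separate changes of the two variables [9]. Like $\delta$, they are unchanged when a function of $x$ or of $y$ is added to $b$.

A pair $(\xi,\eta)$ is *null* if $B(\xi,\eta)=0$. We say that $b$ satisfies (MTW) if $R\ge0$ on all null pairs at all points, and that $b$ is *null-flat* if $R=0$ on them. The quadratic polynomial $B$ is irreducible and changes sign, so it divides every polynomial that vanishes on its real zeros. For a null-flat pairing we thus have
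$$R(\xi,\eta)=4B(\xi,\eta)L(\xi,\eta)$$
with a unique bilinear form $L=L_z$, which depends smoothly on $z$. Let $\sigma(z):=\sum_iL_z(\xi_i,\eta_i)$, where $(\xi_i)$ and $(\eta_i)$ are any bases dual with respect to $B$.

Finally, put
$$b_0(p,q):=p\cdot q,\qquad b_\kappa(p,q):=-\kappa^{-1}\log(1-\kappa\,p\cdot q)\quad(\kappa\ne0).$$
We say that $b$ is *equivalent to* $b_\kappa$ if $b(x,y)=b_\kappa(p(x),q(y))+\varphi(x)+\chi(y)$ on $X\times Y$ for some smooth changes of variables $p,q$ and smooth functions $\varphi,\chi$.

**Theorem 1.** *Let $b$ be a regular pairing, $n\ge2$. The following are equivalent.*

(a) *For every monotone $M:X\to2^Y$ and every upper semi-continuous $T:X\to2^Y$ with compact values, problem* (1) *with $S\equiv X$ has a solution.*

(b) *For all such $M,T$ and every continuous $S:X\to2^X$ with closed $b$-convex values, problem* (1) *has a solution $\hat x\in S(\hat x)$.*

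(c) *$b$ is null-flat.*

*If these conditions hold and $M$ is lower semi-continuous, then $\hat x$ can be chosen so that the inequality in* (1) *also holds for all $x\in S(\hat x)$ and $f\in M(\hat x)$.*

**Theorem 2.** *Let $b$ be a regular pairing, $n\ge2$. The following are equivalent.*

(a) *Statement* (a) *of Theorem 1 holds for all partially defined monotone $M$.*

(b) *Statement* (b) *of Theorem 1 holds for all partially defined monotone $M$.*

(c) *Either $n\ge3$ and $b$ is equivalent to $b_\kappa$ for some $\kappa\ge0$, or $n=2$ and $b$ is null-flat with $\sigma\ge0$ on $X\times Y$.*

## 3. Four Lemmas

In Sections 3–6 the pairing is regular. We use the cost-exponential coordinates of [7], normalized as follows. Given a *base point* $\bar z=(\bar x,\bar y)$, put
$$p:=D_yb(x,\bar y)-D_yb(\bar z),\qquad q:=D^2_{xy}b(\bar z)^{-1}\big(D_xb(\bar x,y)-D_xb(\bar z)\big).$$
In these *normal coordinates*, $X$ and $Y$ are convex bodies containing $0$. We may replace $b$ by $\beta(p,q):=\delta((x,y),\bar z)$, which satisfies
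$$\beta(p,0)=\beta(0,q)=0,\qquad D_q\beta(p,0)=p,\qquad D_p\beta(0,q)=q.$$
In particular $\Gamma=0$ where $q=0$, and $\Gamma^*=0$ where $p=0$. Taylor's formula in each variable gives
$$\beta(p,q)=p\cdot q+\int_0^1\!\!\int_0^1(1-s)(1-t)\,D_p^2D_q^2\beta(sp,tq)[p,p;q,q]\,ds\,dt .$$
Hence, uniformly on $X\times Y$,
$$\beta(p,q)=p\cdot q+O(|p|^2|q|^2),\qquad D_p\beta(p,q)\cdot p=p\cdot q+O(|p|^2|q|^2),\tag{2}$$
and, as $(p,q)\to0$,
$$\beta(p,q)=p\cdot q+\tfrac14R_{\bar z}(p,q)+o(|p|^2|q|^2).\tag{3}$$
For points $z_i=(p_i,q_i)$ we abbreviate
$$a_{ij}:=p_i\cdot q_j,\qquad\beta_{ij}:=\beta(p_i,q_j),$$
so that $\delta(z_i,z_j)=\beta_{ii}+\beta_{jj}-\beta_{ij}-\beta_{ji}$.

Differentiating the definition of $\Gamma$ shows that $B(\partial_\eta\Gamma(\xi),\eta')$ is the polarization of $R(\xi,\cdot)$. For a null-flat pairing this means
$$B(\partial_\eta\Gamma(\xi),\eta')=2B(\xi,\eta)L(\xi,\eta')+2B(\xi,\eta')L(\xi,\eta).\tag{4}$$

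We need Loeper's maximum principle [12, Theorem 3.2], in the form of [7, Theorem 3.3 and Remark 3.6].

**Theorem A.** *If a regular pairing satisfies* (MTW), *then at every base point $\beta(p,q)$ is quasi-convex in $p$ and quasi-convex in $q$.*

If $b$ is null-flat, Theorem A also applies to $-b$, so $\beta$ is quasi-concave in each variable as well. The first lemma is a familiar strengthening of Theorem A; compare [9].

**Lemma 1.** *Under* (MTW), *$p\cdot q\ge0$ implies $\beta(p,q)\ge0$. If $b$ is null-flat, then $\beta(p,q)$ has the same sign (positive, zero, or negative) as $p\cdot q$, and so do the derivatives of $t\mapsto\beta(tp,q)$ and $t\mapsto\beta(p,tq)$ on $[0,1]$.*

*Proof.* Let $q\ne0$ and $h:=\beta(\cdot,q)$. By regularity $Dh$ vanishes nowhere. Quasi-convexity gives $D^2h[\xi,\xi]\ge0$ at interior points whenever $Dh\cdot\xi=0$. Splitting an arbitrary $\xi$ into parts orthogonal and parallel to $Dh$, we get $D^2h[\xi,\xi]\ge-C|\xi|\,|Dh\cdot\xi|$. This extends to all of $X$ by continuity.

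Thus $g(t):=h(tp)$ satisfies $g''\ge-C'|g'|$, with $g(0)=0$ and $g'(0)=p\cdot q$. By Gronwall's inequality, $g'(0)\ge0$ implies $g'\ge0$. In the null-flat case $|g''|\le C'|g'|$, so $g'$ vanishes everywhere or nowhere. The other variable is treated in the same way. ∎

**Lemma 2.** *Assume* (MTW). *Let $S,M,T$ be as in Theorem 1*(b), *and suppose that each $T(x)$ is $x$-convex. Then there are $\hat x\in S(\hat x)$ and $\hat w\in T(\hat x)$ such that $\delta((\hat x,\hat w),(x,f))\ge0$ for all $x\in S(\hat x)$ and $f\in M(x)$. If $M$ is lower semi-continuous, this also holds for $f\in M(\hat x)$.*

*Proof.* Let $G$ be a maximal monotone subset of $X\times Y$ containing the graph of $M$. It is closed, and its sections
$$G(x)=\{y:\delta((x,y),z)\ge0\text{ for all }z\in G\}$$
are non-empty. By Theorem A they are $x$-convex.

Fix $w\in Y$ and a non-empty closed $w$-convex set $K\subset X$. Use $D_yb(\cdot,w)$ as the coordinate on $X$, and put $h_f:=b(\cdot,f)-b(\cdot,w)$. Then $\delta((u,w),(v,f))=h_f(v)-h_f(u)$. Define
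$$\Sigma(K,w):=\{u\in K:\ u\text{ minimizes }h_f\text{ on }K\text{ for some }f\in G(u)\},$$
$$\Sigma'(K,w):=\{u\in K:\ h_f(u)\le h_f(v)\text{ for all }v\in K,\ f\in G(v)\}.$$
Monotonicity gives $\Sigma\subset\Sigma'$, and Theorem A shows that $\Sigma'$ is convex.

The map $A(u):=\{Dh_f(u):f\in G(u)\}$ has compact graph and non-empty convex values. By Lemma 1 at the base point $(u,w)$, a point $u\in K$ belongs to $\Sigma$ provided that
$$\text{some }a\in A(u)\text{ satisfies }a\cdot(v-u)\ge0\text{ for all }v\in K.\tag{5}$$
For every map $A$ with the stated properties on a compact convex set, some $u$ satisfies (5) [1, Theorem 6; 17, Theorem 9]. Hence $\Sigma\ne\emptyset$.

Now let $u\in\Sigma'$ and $v\in K$. Put $u_t:=u+t(v-u)$ and choose $f_t\in G(u_t)$, so that $h_{f_t}(u_t)-h_{f_t}(u)\ge0$. Divide by $t$ and let $t\downarrow0$ along a sequence on which $f_t\to f$. Then $f\in G(u)$ and
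$$Dh_f(u)\cdot(v-u)\ge0.\tag{6}$$
The minimax theorem on $A(u)\times K$ now gives (5). Therefore $\Sigma=\Sigma'$.

The map $(x,w)\mapsto\Sigma(S(x),w)\times T(x)$ has closed graph, by the definition of $\Sigma$ and the continuity of $S$. Its values are non-empty, compact, and contractible. By the Eilenberg–Montgomery theorem [5], such a self-map of a closed topological ball has a fixed point. This is the required $(\hat x,\hat w)$.

If $M$ is lower semi-continuous and $f\in M(\hat x)$, we can take $u=\hat x$ and choose $f_t\in M(u_t)$ tending to $f$. Then (6) and Lemma 1 give the last assertion. ∎

**Lemma 3.** *Let $b$ be null-flat, fix a base point $\bar z$, and write $L=L_{\bar z}$. There is a linear form $\ell$ such that, for all $p\in X$,*
$$\partial_\eta^2\beta(p,0)=2(p\cdot\eta)\,[L(p,\eta)+\ell(p)\,p\cdot\eta],\tag{7}$$
$$L_{(p,0)}(\xi,\eta)=L(\xi,\eta)+\ell(p)\,\xi\cdot\eta+2\ell(\xi)\,p\cdot\eta.\tag{8}$$
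*In particular $\sigma(p,0)=\sigma(0,0)+(n+2)\ell(p)$. The symmetric formulas hold at the points $(0,q)$, with a linear form $\ell^*$.*

*Proof.* The function $N(p):=\partial_\eta^2\beta(p,0)$ and its gradient vanish at $0$. Since $\Gamma=0$ where $q=0$,
$$\partial_\xi^2N(p)=4(\xi\cdot\eta)L_{(p,0)}(\xi,\eta).\tag{9}$$
By Taylor's formula, $N(p)=2(p\cdot\eta)(m(p)\cdot\eta)$, where the smooth vector field $m$ is defined by
$$m(p)\cdot\eta:=2\int_0^1(1-s)L_{(sp,0)}(p,\eta)\,ds.$$
If $\xi\cdot\eta=0$, then (9) gives $(p\cdot\eta)(\partial_\xi^2m\cdot\eta)=0$, and so $\partial_\xi^2m\cdot\eta=0$ by continuity. The quadratic map $\xi\mapsto\partial_\xi^2m(p)$ is therefore parallel to $\xi$. Hence it equals $2\big(\sum_i\ell_i(p)\xi^i\big)\xi$ for some smooth functions $\ell_i$.

For $i\ne j$ we then have $\partial_i^2m^i=2\ell_i$, $\partial_i\partial_jm^i=\ell_j$, and $\partial_i^2m^j=0$. Equality of mixed derivatives gives $\partial_i\ell_i=0$ and $2\partial_j\ell_i=\partial_i\ell_j$. Interchanging $i$ and $j$ shows that $\partial_j\ell_i=0$. So the $\ell_i$ are the constant coefficients of a linear form $\ell$, and $m(p)\cdot\eta=L(p,\eta)+\ell(p)\,p\cdot\eta$. This proves (7), and substituting (7) in (9) gives (8). ∎

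The last lemma plays the part that triangle comparison plays in Lang and Schroeder's version of Kirszbraun's theorem [10].

**Lemma 4.** *Let $n=2$, and let $b$ be null-flat with $\sigma\ge0$. Suppose that, at some base point, $z_1$ and $z_2$ satisfy*
$$a_{11}=a_{22}=0,\qquad a_{12}>0>a_{21},\qquad\beta_{12}+\beta_{21}<0.$$
*Then $a_{12}+a_{21}<0$.*

*Proof.* Put $\xi:=p_2$, $\eta:=q_2$, and $z(u,v):=(u\xi,v\eta)$ for $0\le u,v\le1$. By Lemma 1, $\beta$ vanishes on this square, and hence so does $B(\xi,\eta)$.

*Step 1: coordinates along the square.* Put
$$k(u,v):=L_{z(u,v)}(\xi,\eta),\qquad\omega(u,v):=\int_0^u\!\!\int_0^vk .$$
By (4), $\partial_\eta\Gamma(\xi)=2k\xi$ on the square. Thus $\Gamma(\xi)=2\omega_u\xi$, and symmetrically $\Gamma^*(\eta)=2\omega_v\eta$. The first identity says that $\partial_\xi^2D_q\beta=2\omega_u\,\partial_\xi D_q\beta$. Consequently, in the normal coordinates based at $z(u,v)$, the point $z(u',v')$ has the form $(U(u')\tilde\xi,V(v')\tilde\eta)$, where $\tilde\xi\cdot\tilde\eta=0$ and
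$$U(u)=V(v)=0,\qquad U'(u)=V'(v)=1,\qquad U''(u)=2\omega_u,\quad V''(v)=2\omega_v.\tag{10}$$

Formula (8) at this base point gives $k(u',v)=U'(u')k(u,v)$. Hence $k_u=2\omega_uk$, and likewise $k_v=2\omega_vk$. The function $h:=u\omega_u-v\omega_v$ vanishes on both axes and satisfies $h_{uv}=uk_u-vk_v=2kh$. Iterating $h=\int_0^u\int_0^v2kh$ shows that $h=0$, that is,
$$u\omega_u=v\omega_v.\tag{11}$$

*Step 2: a differential inequality.* We have $\delta(z(u,v),z_1)=\phi(u)-\psi(v)$, where
$$\phi(u):=-\beta(u\xi,q_1),\qquad\psi(v):=\beta(p_1,v\eta).$$
Both functions vanish at $0$ and have positive derivatives by Lemma 1. By hypothesis $\phi(1)>\psi(1)=:t_1$. For $0\le t\le t_1$ put $u(t):=\phi^{-1}(t)$ and $v(t):=\psi^{-1}(t)$.

Fix $t$ and move the base point to $z(u(t),v(t))$. Denote the new normalized pairing by $\tilde\beta$ and the new coordinates of $z_1$ by $(P,Q)$. Then $\tilde\beta(P,Q)=0$, so $P\cdot Q=0$. Moreover $\phi-t=\Phi\circ U$ and $\psi-t=\Psi\circ V$, where
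$$\Phi(s):=-\tilde\beta(s\tilde\xi,Q),\qquad\Psi(s):=\tilde\beta(P,s\tilde\eta).$$
In particular $P\cdot\tilde\eta$ and $\tilde\xi\cdot Q$ are non-zero. By Lemma 3, at $s=0$,
$$\frac{\Psi''}{\Psi'^2}-\frac{\Phi''}{\Phi'^2}=2\left[\frac{L(P,\tilde\eta)}{P\cdot\tilde\eta}+\frac{L(\tilde\xi,Q)}{\tilde\xi\cdot Q}+\ell(P)+\ell^*(Q)\right].$$
Since $P\cdot Q=\tilde\xi\cdot\tilde\eta=0$ and $n=2$, the two fractions in the bracket add up to $\sigma(0,0)$. The right side therefore equals
$$\sigma(0,0)+\tfrac12\sigma(P,0)+\tfrac12\sigma(0,Q)\ge0.$$
By (10), $\Phi''/\Phi'^2=-\ddot u/\dot u-2\omega_u\dot u$, and similarly for $\Psi$. We conclude that
$$\ddot u/\dot u+2\omega_u\dot u\ \ge\ \ddot v/\dot v+2\omega_v\dot v.\tag{12}$$

*Step 3: integration.* For $t>0$ let $\rho:=(\dot u/u)/(\dot v/v)$, so that $\rho(0+)=1$. By (11) and (12),
$$\dot\rho\ge c\,(1-\rho),\qquad c:=(1+2u\omega_u)\,\dot u/u.$$
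The function $c$ is continuous on $(0,t_1]$ and positive near $0$, so it is bounded below. Gronwall's inequality, applied on any maximal interval where $\rho<1$, shows that no such interval exists. Thus $u/v$ is non-decreasing, and
$$\frac{a_{12}}{-a_{21}}=\frac{\psi'(0)}{\phi'(0)}=\lim_{t\downarrow0}\frac{u(t)}{v(t)}\le\frac{u(t_1)}{v(t_1)}=u(t_1)<1.\qquad∎$$

## 4. Proof of Theorem 1

Assume (c), and let $\tilde T(x)$ be the smallest $x$-convex set containing $T(x)$. By Carathéodory's theorem, $\tilde T$ has closed graph. Apply Lemma 2 to $(S,M,\tilde T)$ to obtain $\hat x$ and $\hat w\in\tilde T(\hat x)$. Since $b$ is null-flat, each function $w\mapsto\delta((\hat x,w),(x,f))$ is quasi-convex in the coordinate $D_xb(\hat x,w)$. Its value at $\hat w$ therefore does not exceed its maximum on $T(\hat x)$. This proves (b) and the final assertion. Clearly (b) implies (a).

Now suppose that (c) fails. By continuity it fails at an interior point, which we take as the base point. There are then vectors $d,e$ with $d\cdot e=0$ and $R(d,e)\ne0$.

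Recall that $D_p\beta(p,0)=0$. By the inverse function theorem and compactness, there is $r>0$ such that $D_p\beta(p,w)=v$ has a solution $w=W(p,v)\in Y$ whenever $p\in X$ and $|v|\le r$. This solution is unique and continuous, and $W(0,v)=v$. Let $\varepsilon>0$ be small.

*Case 1.* Suppose $R(d,e)<0$. Let $M(p)$ consist of those $f\in\{\varepsilon e,-\varepsilon e\}$ that maximize $\beta(p,f)$. Adding the defining inequalities at two points shows that $M$ is monotone. Let $T(p):=\{W(p,-\varepsilon p)\}$.

Let $p\ne0$. There is an $f$ that belongs to $M((1-t)p)$ along a sequence $t\downarrow0$, and then $f\in M(p)$. Since $\beta(p,f)\ge\beta(p,-f)$, the estimates (2) give $D_p\beta(p,f)\cdot p\ge-C\varepsilon^2|p|^2$, with $C$ independent of $p$ and $\varepsilon$. For $w\in T(p)$,
$$\delta\big((p,w),((1-t)p,f)\big)=t\,[D_p\beta(p,w)-D_p\beta(p,f)]\cdot p+o(t)\le t(C\varepsilon^2-\varepsilon)|p|^2+o(t).$$
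This is negative for small $t$, so $p$ is not a solution. Nor is $p=0$: here $T(0)=\{0\}$, and (3) gives
$$\delta\big((0,0),(\varepsilon d,\pm\varepsilon e)\big)=\beta(\varepsilon d,\pm\varepsilon e)<0.$$

*Case 2.* Suppose $R(d,e)>0$. Let $M\equiv\{0\}$ and
$$T(p):=\{W(p,-\varepsilon(p+se)):\ s=\pm1,\ s\,e\cdot p\ge0\}.$$
This map has closed graph, and each value consists of one or two points. If $p\ne0$, then for all small $t>0$ and every $w\in T(p)$,
$$\delta\big((p,w),((1-t)p,0)\big)=-t\varepsilon(|p|^2+|e\cdot p|)+o(t)<0.$$
At $p=0$ we have $T(0)=\{\pm\varepsilon e\}$, and (3) gives
$$\delta\big((0,\pm\varepsilon e),(\varepsilon d,0)\big)=-\beta(\varepsilon d,\pm\varepsilon e)<0.$$

In both cases (a) fails. ∎

## 5. Proof of Theorem 2

We first compute the curvature of $b_\kappa$. From $\partial_\xi^2b_\kappa=\kappa(\partial_\xi b_\kappa)^2$ we get $\Gamma(\xi)=2\kappa(\partial_\xi b_\kappa)\xi$, and hence
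$$R=2\kappa B^2.\tag{13}$$

Conversely, suppose that a regular pairing satisfies (13) with a constant $\kappa$, and take any base point. By (4), $\partial_\eta\Gamma(\xi)=2\kappa(\partial_\eta\partial_\xi\beta)\xi$. Integration from $q=0$ gives $\Gamma(\xi)=2\kappa(\partial_\xi\beta)\xi$, which means that $\partial_\eta[\partial_\xi^2\beta-\kappa(\partial_\xi\beta)^2]=0$. The bracket vanishes at $q=0$, and so everywhere. Thus $g(t):=\beta(tp,q)$ solves $g''=\kappa g'^2$ with $g(0)=0$ and $g'(0)=p\cdot q$. It follows that $\beta=b_\kappa$.

By this computation and Theorem 1, each of (a), (b), (c) implies null-flatness. We assume null-flatness from now on.

Say that a finite monotone set $\{z_i\}$ *blocks* a point $\bar z$ if, in the normal coordinates at $\bar z$,
$$\beta_{ii}<0\ \text{ for all }i\qquad\text{and}\qquad0\in\operatorname{conv}\{q_i\}.$$

**Step 1.** *Each of* (a) *and* (b) *holds if and only if no point is blocked.*

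Suppose that $\{z_i\}$ blocks $\bar z$. Let $M$ have graph $\{z_i\}$, and let $T\equiv\{\bar y\}$. A solution $p$ would satisfy $\beta(p,q_i)\le\beta_{ii}<0$. By Lemma 1, $p\cdot q_i<0$ for all $i$, which contradicts $0\in\operatorname{conv}\{q_i\}$. So (a) and (b) fail.

Suppose that no point is blocked. Let $G$ be a maximal monotone set containing the graph of $M$, and fix $\bar x\in X$. For $z\in G$ put $C_z:=\{y:\delta((\bar x,y),z)\ge0\}$. For any finitely many points $z_i=(x_i,y_i)$ of $G$, the closed sets $C_{z_i}$ cover the $\bar x$-convex hull of the $y_i$. By the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem and compactness, all the sets $C_z$ have a common point $y$. By maximality $(\bar x,y)\in G$. Thus $G$ is the graph of an everywhere defined monotone map, and Theorem 1 yields (b) and (a).

**Step 2.** *If no point is blocked, then* (c) *holds.*

Take an interior base point. We claim that
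$$L(\xi_1,\eta_1)+L(\xi_2,\eta_2)\ge0\tag{14}$$
whenever $\xi_1\cdot\eta_1=\xi_2\cdot\eta_2=1$ and $\xi_1\cdot\eta_2=\xi_2\cdot\eta_1=0$. For $i=1,2,3$ put $\theta_i:=2\pi i/3$ and
$$P_i:=\cos\theta_i\,\xi_1+\sin\theta_i\,\xi_2,\qquad Q_i:=\sin\theta_i\,\eta_1-\cos\theta_i\,\eta_2.$$
Then $P_i\cdot Q_j=\sin(\theta_j-\theta_i)$. The sum of the nine numbers $H_{ij}:=(P_i\cdot Q_j)L(P_i,Q_j)$ is $9/4$ times the left side of (14).

Suppose that this sum equals $-15\gamma$ with $\gamma>0$. Put $r_i:=5\gamma+\sum_jH_{ij}$, so that $\sum_ir_i=0$, and define
$$N_{ii}:=-\gamma,\qquad N_{ij}:=-2\gamma+(r_i-r_j)/3\quad(i\ne j).$$
The matrices $N$ and $H$ have the same row sums. The only linear relation among the $Q_j$ is $\sum_jQ_j=0$, so there are vectors $U_i$ with $U_i\cdot Q_j=N_{ij}-H_{ij}$. For $z_i:=(\varepsilon P_i+\varepsilon^3U_i,\ \varepsilon Q_i)$, formula (3) gives
$$\beta_{ij}=\varepsilon^2\sin(\theta_j-\theta_i)+\varepsilon^4N_{ij}+o(\varepsilon^4).$$
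Thus $\beta_{ii}=-\gamma\varepsilon^4+o(\varepsilon^4)$, while $\delta(z_i,z_j)=2\gamma\varepsilon^4+o(\varepsilon^4)$ for $i\ne j$. For small $\varepsilon$ these three points block the base point. This contradiction proves (14).

If $n=2$, then (14) says that $\sigma\ge0$ in the interior, and hence everywhere.

Let $n\ge3$, and let $\xi\cdot\eta=0$ with $\eta\ne0$. Take $\eta_1:=\eta$, take $\eta_2$ orthogonal to $\xi$ and independent of $\eta$, and choose $\xi_1,\xi_2$ as required in (14). We may replace $\xi_1$ by $\xi_1+t\xi$ for every real $t$, so (14) forces $L(\xi,\eta)=0$. Hence $L_z=\frac12\kappa(z)B_z$, with $\kappa(z)\ge0$ by (14). By continuity this holds on all of $X\times Y$.

The last term of (8) has rank at most one and must now be a multiple of $\xi\cdot\eta$. Therefore $\ell=0$, and $\kappa$ does not depend on $x$. By symmetry it does not depend on $y$. So (13) holds, and $b$ is equivalent to $b_\kappa$. (The passage from pointwise constant curvature to a model is an argument of Schur's type; compare [8].)

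**Step 3.** *If $n\ge3$ and* (c) *holds, then no point is blocked.*

At every base point, $\beta(p,q)=b_\kappa(p,q)\ge p\cdot q$. A blocking set would therefore satisfy
$$a_{ij}+a_{ji}\le\beta_{ij}+\beta_{ji}\le\beta_{ii}+\beta_{jj}<0\qquad\text{for all }i,j.$$
But a convex combination $\sum_j\lambda_jq_j=0$ gives $\sum_{i,j}\lambda_i\lambda_ja_{ij}=0$.

**Step 4.** *If $n=2$ and* (c) *holds, then no point is blocked.*

Suppose that some point is blocked. By Carathéodory's theorem we may assume that the blocking set has at most three points and that $\sum_j\lambda_jq_j=0$ with all $\lambda_j>0$. Since $a_{ii}<0$, every row of $(a_{ij})$ has a positive entry. Since $\beta_{ij}+\beta_{ji}<0$, the entries $a_{ij}$ and $a_{ji}$ are never both positive. Hence there are exactly three points and, after relabelling,
$$\beta_{ii}<0<\beta_{i,i+1}\qquad(i\bmod3).\tag{15}$$
Let $D$ be the set of all base points at which (15) holds. It is relatively open in $X\times Y$, and it stays non-empty under small changes of the $z_i$.

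We first arrange that $\delta(z_i,z_j)>0$ for $i\ne j$. The sum $\sum_i(\beta_{i,i+1}-\beta_{ii})$ is positive and does not depend on the base point. At the base point $z_1$ it gives $\beta_{23}>\beta_{22}+\beta_{33}$. Monotonicity then gives $\beta_{32}<0$, and so $a_{32}<0$. Replace $z_1$ by $(tp_3,tq_2)\in X\times Y$. For $j=2,3$, the derivative of $\delta(z_1,z_j)$ at $t=0$ is $-a_{32}-a_{jj}$. If $\delta(z_1,z_j)=0$, then $a_{jj}=0$ and this derivative is positive. So a small $t>0$ makes both $\delta(z_1,z_2)$ and $\delta(z_1,z_3)$ positive. The same operation on $z_2$ completes the arrangement.

At a base point in $D$, the entries $a_{i,i+1}$ are positive and all other entries are negative. Hence no $q_j$ is a non-negative combination of the other two. Three vectors in the plane are linearly dependent, so $0\in\operatorname{conv}\{q_j\}$. Likewise $0\in\operatorname{conv}\{p_i\}$.

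These two inclusions persist at base points in the closure $\overline D$. There we also have $a_{ii}\le0\le a_{i,i+1}$, and $a_{i,i-1}<0$ because $\delta(z_{i-1},z_i)>0$. For any convex combination $\sum_j\lambda_jq_j=0$, the $i$th row shows that
$$\lambda_{i-1}>0\quad\Longrightarrow\quad\lambda_{i+1}a_{i,i+1}>0.$$
Thus all $\lambda_j$ and all $a_{i,i+1}$ are positive. So $0$ lies in the interior of the triangle $q_1q_2q_3$. The same argument with columns places $0$ in the interior of the triangle $p_1p_2p_3$. In particular $\overline D$ lies in the interior of $X\times Y$, and any two of the $p_i$ are independent.

Now take a base point $(x,y)\in\overline D$ at which the first Euclidean coordinate of $x$ is largest. Suppose that one of the $\beta_{ii}$, say $\beta_{33}$, is negative. Choose $\eta$ with $p_1\cdot\eta>0$ and $p_2\cdot\eta>0$. Moving the base point to $(0,t\eta)$ changes $\beta_{ii}$ to $\beta_{ii}-\beta(p_i,t\eta)$. For small $t>0$ the new base point lies in the open set $D$ and has the same $x$. This contradicts maximality.

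Therefore $\beta_{ii}=a_{ii}=0$ for all $i$. Lemma 4 applies to each pair $z_i,z_{i+1}$ and gives $a_{ij}+a_{ji}<0$ for $i\ne j$. This contradicts $\sum_{i,j}\lambda_i\lambda_ja_{ij}=0$, and the proof is complete. ∎

## 6. Consequences of Theorem 1

The proof of Theorem 1 shows exactly what is gained by requiring convex values.

**Theorem 3.** *Let $b$ be a regular pairing, $n\ge2$. Statement* (b) *of Theorem 1, restricted to maps $T$ such that each $T(x)$ is $x$-convex, holds if and only if $b$ satisfies* (MTW).

*Proof.* Sufficiency is Lemma 2. Necessity is Case 1 of Section 4, where $T$ is single-valued. ∎

For example, let $b=-\frac12\operatorname{dist}^2$ for a Riemannian metric, and let $X=Y$ be a coordinate ball so small that $b$ is regular. On the diagonal, the value of $R$ on orthonormal vectors is a positive multiple of the sectional curvature [12]. Thus statement (a) of Theorem 1 fails unless the metric is flat on $X$. On the round sphere (MTW) holds [13], so problem (1) is always solvable for the data of Theorem 3. By Case 2, it can nevertheless be unsolvable when $M$ is constant and each $T(x)$ has at most two points.

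## 7. Consequences of Theorem 2

Let $X,Y$ be convex bodies with $\kappa\,x\cdot y<1$ on $X\times Y$. Then $b_\kappa$ is regular, since its gradient maps are projective transformations. By (13), it satisfies the conditions of Theorem 1 for every $\kappa$, but those of Theorem 2 only for $\kappa\ge0$. So for $\log(1+x\cdot y)$ the Shih–Tan statement is true and the Debrunner–Flor statement is false. The latter fails already for a constant $T$ and a monotone set of three points.

Dimension two is indeed exceptional. On $X=Y=[-\frac12,\frac12]^2$, consider the regular pairing
$$b(x,y):=\log\frac{1+x_1y_1}{1-x_2y_2}.$$
It is the sum of one-dimensional copies of $b_{-1}$ and $b_1$. Writing $B=B_1+B_2$ accordingly, we get
$$R=2B_2^2-2B_1^2=2B\,(B_2-B_1).$$
Hence $b$ is null-flat with $\sigma=0$, and Theorem 2 applies. Since $R$ takes both signs, $b$ is not equivalent to any $b_\kappa$.

Finally, when $S\equiv X$, the logarithmic pairing singled out by Theorem 2 needs neither smoothness nor finite dimension. The proof is a multiplicative form of the classical symmetrization argument for monotone sets.

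**Theorem 4.** *Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $Y$ be a Hausdorff space. Let $A:X\times Y\to(0,\infty)$ be affine in its first variable and continuous on compact sets, and put $b:=-\log A$. Then problem* (1) *with $S\equiv X$ has a solution for every partially defined monotone $M$ and every upper semi-continuous $T:X\to2^Y$ with compact values.*

*Proof.* For $z$ in the graph of $M$, let $C_z$ be the set of $x\in X$ such that $\delta((x,w),z)\ge0$ for some $w\in T(x)$. It is closed, because the graph of $T$ is compact. By the KKM theorem it suffices to show that, for points $z_i=(x_i,f_i)$ of the graph of $M$, every convex combination $\bar x=\sum_i\lambda_ix_i$ lies in some $C_{z_j}$.

Suppose not, and take $w\in T(\bar x)$. Put
$$\mu_i:=\frac{\lambda_iA(x_i,w)}{A(\bar x,w)},\qquad r_{ij}:=\frac{A(x_i,f_j)\,A(x_j,w)}{A(x_j,f_j)\,A(x_i,w)}.$$
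Then $\sum_i\mu_i=1$, and $\sum_i\mu_ir_{ij}=\exp\delta((\bar x,w),z_j)<1$ for each $j$. Hence $\sum_{i,j}\mu_i\mu_jr_{ij}<1$. On the other hand, $r_{ij}r_{ji}=\exp\delta(z_i,z_j)\ge1$, so $r_{ij}+r_{ji}\ge2$ and the same sum is at least $1$. ∎
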